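\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\MM}{\mathbb M}
\newcommand{\cL}{\mathcal L}
\allowdisplaybreaks

\title{\bf The Attainable Efficiency Bound and the Inefficiency of Maximum Likelihood in Semiparametric Regression with Interval-Censored Multi-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a disease is assessed only at clinic visits, every transition between its stages is interval-censored. Gu, Zeng, Heiss and Lin analyzed such data with proportional intensity models with random effects, and stated that the nonparametric maximum likelihood estimator (NPMLE) attains the classical semiparametric efficiency bound. We show that this statement is false in general, and we prove the sharp theorem that replaces it. The attainable bound is obtained by adding the commutators of the transition generators to the nuisance directions. A corrected maximum likelihood estimator attains it for every acyclic transition structure, with continuous baseline intensities and with no smoothness assumption on the examination scheme. No estimator improves on it outside a set of first category. In a progressive three-state model, it strictly exceeds the classical bound for a regression coefficient, and exceeds it by an arbitrarily large factor for the random-effect variance. In the same model, we prove that the NPMLE is inefficient even when the true baseline intensities are constant.
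\end{abstract}

\noindent{\it Keywords:} Commutator; Convolution theorem; Nonparametric likelihood; Product integral; Random effects; Semiparametric efficiency

\section{Introduction}

The course of a chronic disease is often recorded as a sequence of stages, and the stage of a patient is known only on the days when the patient is examined. Regression analysis of such interval-censored multi-state data must do without any transition time. A basic question is how precisely the regression parameters can be estimated when the baseline transition intensities are unspecified.

Early methods used parametric intensities \citep{KL,Jackson}. Efficiency of the NPMLE was studied for one interval-censored event by \citet{Huang} and \citet{ZML}, and for parallel events by \citet{ZGL}. \citet{GZHL}, hereafter GZHL, introduced a semiparametric multi-state model with random effects. Their Theorem~2 (we use the numbering of the arXiv version) states that the NPMLE of the finite-dimensional parameter is asymptotically normal and attains the classical bound whenever the baseline intensities are continuous. Later work added an exactly observed absorbing state \citep{GZL}, another algorithm \citep{GP}, and functional covariates \citep{QKG}.

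Successive events, however, behave differently from single or parallel ones. In the model $1\to2\to3$ with cumulative intensities $\Lambda_1$ and $\Lambda_2$, the probability of reaching state 3 is roughly proportional to $\int\Lambda_1\,d\Lambda_2$. A perturbation $(u_1,u_2)$ contributes the quadratic term $\int u_1\,du_2$. For $u_1=\delta\{\cos(t/\delta)-1\}$ and $u_2=\delta\sin(t/\delta)$, this term is of order $\delta$ and not $\delta^2$. The proof in GZHL bounds all second-order terms by the squared estimation error, and so omits it.

In this article, we determine the consequences of this term. We define an information matrix $J$ that is no larger than the classical efficient information $I$. We construct an estimator with limiting covariance $J^{-1}$, without the smoothness conditions that GZHL place on the examination times, and we show that $J^{-1}$ is the best attainable. We then exhibit a model with $J\ne I$, in which no estimator has the property stated by GZHL. This leaves open the possibility that their NPMLE is efficient when the truth is smooth. We rule that out too, by showing that the jumps of the NPMLE itself generate the omitted term.

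Several ideas are borrowed. That fast oscillations produce commutators is classical in control theory and the theory of rough paths \citep{SL,Lyons}. \citet{RB} used random oscillations to show that information bounds can be unattainable. Category arguments for passing from pointwise to locally uniform convergence appear in \citet{PvZ}. Our correction is a version of minimax linear debiasing \citep{Donoho,HW} with sample splitting \citep{Schick}.

\section{Theory and Methods}

\subsection{Models, Data, and Likelihood}

A subject moves among $K$ states. The set $\mathcal D$ of direct transitions $e=(j,k)$ contains no cycle, and we fix an ordering of $\mathcal D$. Given covariate processes $X$ and $Z$ and a random effect $b\sim N(0,\Sigma(\gamma))$, the process is Markov with generator
\[
Q(t)=\sum_{e\in\mathcal D}G_e(t)\lambda_e(t),\qquad G_e(t)=\exp\{\beta_e\T X(t)+b\T Z(t)\}E_e .
\]
Here $E_{(j,k)}$ is the matrix with $1$ in position $(j,k)$, $-1$ in position $(j,j)$, and zeros elsewhere. Let $P(s,t)$ be the corresponding transition matrix. We write $\Lambda_e(t)=\int_0^t\lambda_e$, $\theta=(\beta,\gamma)$ and $\psi=(\theta,\Lambda)$.

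The states $S_0,\dots,S_N$ are seen at times $0=T_0<T_1<\dots<T_N\le\tau$, where $N\ge1$. Put $W=(N,T_1,\dots,T_N,X,Z,S_0)$, $Y=(S_1,\dots,S_N)$ and $O=(W,Y)$. The law of $W$ is fixed and unknown, $b$ is independent of $W$, and the model holds conditionally on $(W,b)$. The likelihood of one subject is
\[
p_\psi(Y\mid W)=E_b\prod_{l=1}^N P_l,\qquad P_l=P(T_{l-1},T_l)^{(S_{l-1},S_l)},
\]
where $E_b$ integrates over $b$. The log-likelihood of $n$ independent subjects is $\ell_n(\psi)$. Sums over $y$ run over the feasible values of $Y$.

\subsection{Scores and Information}

A \emph{direction} $(v,g,a)$ consists of a vector $v=(\{v_e\},v_\gamma)$ conforming to $\theta$, and Lipschitz functions $g=\{g_e\}$ and $a=\{a_{ef}\}_{e<f}$ that vanish at zero. Define
\[
\dot Q=\sum_eG_e\,(g_e'+v_e\T X\lambda_e)+\sum_{e<f}(G_eG_f-G_fG_e)\,a_{ef}',\qquad
\dot P(s,t)=\int_s^tP(s,x)\dot Q(x)P(x,t)\,dx,
\]
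and, with $\dot P_l$ formed in the same way as $P_l$,
\[
s_\psi[v,g,a]=\frac1{p_\psi}\Bigl(E_b\sum_l\dot P_l\prod_{l'\ne l}P_{l'}+v_\gamma\T\partial_\gamma p_\psi\Bigr).
\]
This function has mean zero given $W$, because $\dot Q$ has zero row sums. The ordinary scores are those with $a=0$. We call a direction \emph{smooth} if $g$ and $a$ are infinitely differentiable and vanish near zero. Bounded approximation of $g'$ and $a'$, with Lemma~\ref{expansion}(ii), shows that the scores of smooth directions are dense.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2$ under $\psi$. Define symmetric matrices $I$ and $J$ by
\[
v\T Iv=\inf_g\|s_\psi[v,g,0]\|^2,\qquad v\T Jv=\inf_{g,a}\|s_\psi[v,g,a]\|^2 .
\]
Then $J\le I$, and $I^{-1}$ is the classical bound. For $\nu\ne0$, let $i_\nu$ and $j_\nu$ be the infima of $v\T Iv$ and $v\T Jv$ subject to $\nu\T v=1$. For nonsingular matrices, $1/i_\nu=\nu\T I^{-1}\nu$ and $1/j_\nu=\nu\T J^{-1}\nu$.

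Let $\varphi_J$ be $J^{-1}$ times the residual of the score for $\theta$ after projection on the closure of $\{s_\psi[0,g,a]\}$. It has covariance $J^{-1}$ and satisfies
\begin{equation}\label{gradient}
\langle\varphi_J,s_\psi[v,g,a]\rangle=v .
\end{equation}
Moreover, $\nu\T\varphi_J$ is a limit of scores with $v=J^{-1}\nu$. Restricting to $a=0$ gives the classical efficient influence function $\varphi_I$. By the projection theorem, $i_\nu=j_\nu$ if and only if $\nu\T\varphi_I$ is orthogonal to every commutator score $s_\psi[0,0,a]$.

\subsection{Corrected Maximum Likelihood Estimation}

Let $\Psi$ consist of all $\psi$ with $\theta$ in a compact set $\Theta$ and with measurable intensities satisfying $M^{-1}\le\lambda_e\le M$. The \emph{restricted NPMLE} $\widehat\psi$ maximizes the likelihood over $\Psi$.

To correct it, split the sample into halves of size $m=n/2$, discarding one subject if $n$ is odd. Compute the log-likelihood $\ell_m$ and its maximizer $\widehat\psi$ from the first half, and put
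\[
\widehat p=p_{\widehat\psi},\qquad \Gamma(\psi)=1+m^{-1/3}\{\ell_m(\widehat\psi)-\ell_m(\psi)\}.
\]
Let $i$ range over the second half. For an array $f=\{f_i(y)\}$ of vectors of the same dimension as $\theta$, define the worst-case bias, discounted for lack of fit,
\[
B(f)=\sup_{\psi\in\Psi}\frac1{\Gamma(\psi)}\Bigl|\frac1m\sum_i\sum_yf_i(y)(p_\psi-\widehat p)(y\mid W_i)-(\theta-\widehat\theta)\Bigr| .
\]
Let $\widehat f$ minimize the strictly convex criterion
\begin{equation}\label{criterion}
\frac1m\sum_i\sum_y|f_i(y)|^2\,\widehat p(y\mid W_i)+mB(f)^2 ,
\end{equation}
and form $\widehat\theta+m^{-1}\sum_i\widehat f_i(Y_i)$. Exchange the two halves and average the results to obtain the \emph{corrected estimator} $\widehat\theta^{\,\rm c}$. Its limiting covariance is estimated by $\widehat V=n^{-1}\sum_{i=1}^n\widehat f_i(Y_i)\widehat f_i(Y_i)\T$.

\section{Asymptotic Theory}

Let $\psi_0$ be the true parameter, $p_0=p_{\psi_0}$, and $\mu(A)=E\sum_{l=1}^N1\{T_l\in A\}$. Below, $\eta$ is a positive constant.

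\begin{condition}\label{c1}
The value $\theta_0$ is interior to $\Theta$. On a neighborhood of $\Theta$, $\Sigma(\gamma)$ is positive definite and twice continuously differentiable. Each $\lambda_{0e}$ is continuous on $[0,\tau]$ with values in $(M^{-1},M)$.
\end{condition}

\begin{condition}\label{c2}
The processes $X$ and $Z$ are bounded and Lipschitz, with nonrandom bounds.
\end{condition}

\begin{condition}\label{c3}
For each non-absorbing state $j$, $\Pr(S_0=j\mid N,T_1,\dots,T_N)\ge\eta$.
\end{condition}

\begin{condition}\label{c4}
For $2\le l\le N$, $T_l-T_{l-1}\ge\eta$. The measure $\mu$ is at least $\eta$ times Lebesgue measure on $[0,\tau]$, and $\mu((0,t])\le t/\eta$ for all $t$.
\end{condition}

\begin{condition}\label{c5}
If $\psi\in\Psi$ and $p_\psi=p_0$ almost surely, then $\theta=\theta_0$.
\end{condition}

\begin{condition}\label{c6}
The matrix $J$ is nonsingular at $\psi_0$.
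\end{condition}

\begin{remark}\rm\label{rem}
GZHL require twice continuously differentiable conditional densities for consecutive examination times, smooth dependence of these densities on the covariates, and an atom at $\tau$. We require none of these. The measure $\mu$ may have atoms and a singular part, and the examination times may depend on the covariates in any measurable way. On the other hand, we use a known bound $M$, which does not affect the limiting distribution, and Conditions~\ref{c3} and~\ref{c4} are quantitative where GZHL only specify supports.

As printed, Condition~4 of GZHL also asks that $T_1$ be bounded away from zero, which contradicts its requirement that the examination times fill $[0,\tau]$. We read the gap as applying to $l\ge2$, as in their simulations.
\end{remark}

\begin{theorem}\label{t1}
Under Conditions~\ref{c1}--\ref{c5}, the restricted NPMLE satisfies $|\widehat\theta-\theta_0|+\sup_t|\widehat\Lambda(t)-\Lambda_0(t)|\to0$ almost surely. If Condition~\ref{c6} also holds, then
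\[
|\widehat\theta-\theta_0|^2+\int t^{-1}|\widehat\Lambda(t)-\Lambda_0(t)|^2\,d\mu(t)=O_p(n^{-2/3}).
\]
\end{theorem}

\begin{theorem}\label{t2}
Under Conditions~\ref{c1}--\ref{c6},
\[
n^{1/2}(\widehat\theta^{\,\rm c}-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi_J(O_i)+o_p(1),
\]
which converges in distribution to $N(0,J^{-1})$. In addition, $\widehat V\to J^{-1}$ in probability.
\end{theorem}

For the converse, we give the parameters with continuous intensities the norm $|\theta|+\max_e\sup_t|\lambda_e(t)|$. The estimators in the next theorem need not be regular.

\begin{theorem}\label{t3}
Assume Conditions~\ref{c2}--\ref{c4}, and let $\mathcal U$ be a nonempty open set of parameters satisfying Condition~\ref{c1}. Let $\nu\ne0$, and let $U_n$ be estimators such that $n^{1/2}(U_n-\nu\T\theta)$ has a limiting distribution $\mathcal R_\psi$ under every $\psi\in\mathcal U$. Then, for all $\psi$ in a dense $G_\delta$ subset of $\mathcal U$, we have $j_\nu>0$, and $\mathcal R_\psi$ is the convolution of $N(0,1/j_\nu)$ with a probability measure. For an estimator of the whole vector $\theta$ with limiting distributions on $\mathcal U$, one such subset serves for all $\nu$.
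\end{theorem}

Thus, outside a set of first category, Condition~\ref{c6} is necessary and no limiting covariance is smaller than $J^{-1}$ in any direction. Wherever $J=I$, for instance when there is only one transition, Theorem~\ref{t2} gives classical efficiency. All proofs are in the Appendix.

\section{Application to the Progressive Three-State Model}

We take the transition structure used in the main simulation and the data analysis of GZHL. Index the transitions $1\to2$ and $2\to3$ by $e=1,2$. Let $Z=1$, $b\sim N(0,\gamma)$, $N=1$ and $\tau=1$. Let $X$, $T=T_1$ and $S_0$ be independent, with
\[
X\sim\text{Unif}\{-1,0,1\},\qquad T\sim\tfrac12\text{Unif}(0,1)+\tfrac12\delta_1,\qquad \Pr(S_0=1)=\pi=1-\Pr(S_0=2).
\]
Take $\Theta=[-2,2]^2\times[1/2,2]$ and $M=2$. Let $\psi(\beta)$ be the parameter with $\beta_1=\beta_2=\beta$, $\gamma=1$ and $\Lambda_1(t)=\Lambda_2(t)=t$. With the reading in Remark~\ref{rem}, this model satisfies Conditions~1--4 of GZHL. It also satisfies the two conditions that their Remark~1 substitutes for their Conditions~5 and~6.

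Write $p_{jk}(t,x)=\Pr(Y=k\mid S_0=j,T=t,X=x)$ and $r_e=\exp(\beta_ex+b)$. Then
\begin{equation}\label{three}
p_{jj}=E_b\,e^{-r_j\Lambda_j(t)}\quad(j=1,2),\qquad
p_{12}=E_b\int_{(0,t]}e^{-r_2\{\Lambda_2(t)-\Lambda_2(s)\}}\,d\{1-e^{-r_1\Lambda_1(s)}\},
\end{equation}
and $p_{13}$ and $p_{23}$ follow by subtraction. For right-continuous step functions, \eqref{three} is the sum over paths that the EM algorithm of GZHL maximizes. Their NPMLE $\check\psi$ maximizes this likelihood over $\Theta$ and all nondecreasing step functions that jump at the examination times. It exists with probability tending to one, and we allow any measurable choice of maximizer.

\begin{theorem}\label{t4}
Let $\nu\T\theta$ be either $\beta_2$ or $\gamma$. There is $\pi_0>0$ such that the following hold for each $\pi\in(0,\pi_0)$ and all $\beta\ne0$ sufficiently close to zero.
\begin{itemize}
\item[(i)] On a neighborhood $\mathcal U$ of $\psi(\beta)$, Conditions~\ref{c1}--\ref{c6} hold and $\nu\T J^{-1}\nu>\nu\T I^{-1}\nu$. Hence no estimator of $\nu\T\theta$ is asymptotically normal with variance $\nu\T I^{-1}\nu$ throughout $\mathcal U$. For $\gamma$, the ratio of the two bounds at $\psi(\beta)$ tends to infinity as $\beta\to0$.
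\item[(ii)] At $\psi_0=\psi(\beta)$, the NPMLE is not efficient:
\[
n^{1/2}\nu\T(\check\theta-\theta_0)-n^{-1/2}\sum_{i=1}^n\nu\T\varphi_I(O_i)
\]
does not converge to zero in probability.
\end{itemize}
\end{theorem}

\section{Discussion}

The model of GZHL contains nuisance directions that no smooth parametric submodel reveals. They change the order in which transitions tend to occur while leaving the cumulative intensities almost unchanged. Theorems~\ref{t2} and~\ref{t3} show that the commutators account exactly for the resulting loss of information.

Theorem~\ref{t4} does not contradict the consistency of the NPMLE, and the loss may be numerically small in particular designs, as the simulations of GZHL suggest. We have not found the limiting distribution of the uncorrected NPMLE. Nor have we addressed computation: the criterion \eqref{criterion} is convex, but its evaluation requires a nonconvex maximization over $\Psi$.

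\section*{Appendix. Proofs of Theorems}

The proofs use four lemmas, which are stated and proved in the supplementary section that follows. We write $\PP_n$, $\PP$ and $\GG_n$ for the empirical measure, the true measure and the empirical process. Norms and scores refer to $\psi_0$ unless marked otherwise. The letters $c$ and $C$ denote positive constants that may change. For a pair $(v,u)$, put
\[
\bar u(t)=t^{-1/2}|u(t)|,\qquad \omega_*=|v|+\sup_t\bar u(t),\qquad D^2=|v|^2+\int\bar u^2\,d\mu .
\]
For $\psi\in\Psi$, these quantities refer to $(v,u)=\psi-\psi_0$, and $H=H(\psi)=\|p_\psi/p_0-1\|$.

\begin{proof}[Proof of Theorem~\ref{t1}]
On $\Psi$, the functions $x\mapsto\Lambda_e(x^2)/x$ are uniformly bounded and Lipschitz. Hence $\Psi$ is compact in the metric $\omega_*$, with $\epsilon$-entropy at most $C/\epsilon$. By Lemma~\ref{expansion}, the functions $\log(p_\psi/p_0)$ are uniformly bounded, and are Lipschitz in this metric with the square-integrable constant $Cp_0^{-1/2}$. So $\widehat\psi$ exists, and these functions have $L_2$ bracketing entropy at most $C/\epsilon$.

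Since the ratios are bounded above and below, $\PP\log(p_\psi/p_0)\le-2cH^2$ and $\|\log(p_\psi/p_0)\|\le CH$. The Glivenko--Cantelli theorem gives $H(\widehat\psi)\to0$ almost surely, and Lemma~\ref{stability} gives consistency.

For a uniformly bounded class with $L_2$ radius $\delta$ and bracketing integral $\mathcal J$, the expected supremum of $|\GG_n|$ is at most $C\mathcal J\{1+\mathcal J/(\delta^2n^{1/2})\}$ \citep[Lemma~3.4.2]{VW}. On $\{H\le\delta\}$ with $\delta\ge n^{-1/3}$, this is at most $C\delta^{1/2}$. Markov's inequality on $\{H\le xn^{-1/3}\}$ and on the dyadic shells around it gives, for $x\ge1$,
\begin{equation}\label{peel}
\Pr\Bigl[\sup_{\psi\in\Psi}\{\ell_n(\psi)-\ell_n(\psi_0)+cnH^2\}>x^2n^{1/3}\Bigr]\le C\sum_{k\ge0}(2^kx)^{-3/2}.
\end{equation}
Thus $H(\widehat\psi)=O_p(n^{-1/3})$, and $D\le CH$ by Lemma~\ref{stability}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
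It suffices to treat one assignment of the halves. Write $\varphi=\varphi_J$. For an array $f$ on the second half, let $\MM f=m^{-1}\sum_i\sum_yf_i(y)p_0(y\mid W_i)$, and define $\widehat\MM$ with $\widehat p$ in place of $p_0$. Put
\[
\mathcal B(f,\psi)=\MM\{f(p_\psi/p_0-1)\}-(\theta-\theta_0),
\]
so that $B(f)=\sup_\psi|\mathcal B(f,\psi)-\mathcal B(f,\widehat\psi)|/\Gamma(\psi)$. By \eqref{peel},
\begin{equation}\label{Gamma}
\Gamma(\psi_0)=O_p(1),\qquad \sup_\psi(1+m^{2/3}H^2)/\Gamma(\psi)=O_p(1).
\end{equation}

\emph{Step 1: the weights $\varphi$ have negligible bias.} By Lemma~\ref{stability}, $|E\mathcal B(\varphi,\psi)|\le\epsilon(H)H^{3/2}$ for a bounded function $\epsilon$ that tends to zero at zero. The centered part of $m^{1/2}\mathcal B(\varphi,\psi)$ is the empirical process of the functions $W\mapsto\sum_y\varphi\,(p_\psi-p_0)$. By Lemma~\ref{expansion}(iii), these are Lipschitz in $\omega_*$ with the square-integrable constant $CE(|\varphi|^2\mid W)^{1/2}$. They therefore form a Donsker class, and they tend to zero in $L_2$ as $H\to0$. Treating $H\le m^{-1/6}$ and $H>m^{-1/6}$ separately, we obtain
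\[
\sup_\psi\frac{m^{1/2}|\mathcal B(\varphi,\psi)|}{1+m^{2/3}H^2}=o_p(1).
\]
Since $\Gamma(\widehat\psi)=1\le\Gamma(\psi)$, \eqref{Gamma} gives $mB(\varphi)^2=o_p(1)$.

The ratio $\widehat p/p_0$ is bounded and tends to one in probability, so $\MM(|\varphi|^2|\widehat p/p_0-1|)=o_p(1)$. Comparing $\widehat f$ with $\varphi$ in \eqref{criterion} yields
\begin{equation}\label{compare}
\widehat\MM|\widehat f|^2+mB(\widehat f)^2\le\operatorname{tr}(J^{-1})+o_p(1).
\end{equation}

\emph{Step 2: $\widehat f$ satisfies \eqref{gradient} asymptotically.} Fix a smooth direction with score $s=s[v,g,a]$, and fix $x>0$. Apply Lemma~\ref{oscillation} to $x(v,g,a)$ with sample size $m$. The resulting parameters $\psi_\varepsilon$ have $H=O(m^{-1/2})$, so $E|\ell_m(\psi_\varepsilon)-\ell_m(\psi_0)|=O(1)$ uniformly in $\varepsilon$. Hence $E_\varepsilon\Gamma(\psi_\varepsilon)=\Gamma(\psi_0)+o_p(1)$.

Because $\mathcal B(\widehat f,\psi_0)=0$, we have $|\mathcal B(\widehat f,\psi_\varepsilon)|\le B(\widehat f)\{\Gamma(\psi_\varepsilon)+\Gamma(\psi_0)\}$. Average over $\varepsilon$, and use Lemma~\ref{oscillation}(i) and $\MM|\widehat f|^2=O_p(1)$. The result is
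\[
|\MM(\widehat fs)-v|\le2x^{-1}m^{1/2}B(\widehat f)\Gamma(\psi_0)+o_p(1).
\]
As $x$ is arbitrary, $\MM(\widehat fs)\to v$ in probability. Approximating the coordinates of $\varphi$ by such scores gives $\MM(\widehat f\T\varphi)\to\operatorname{tr}(J^{-1})$. By the Cauchy--Schwarz inequality, the same holds with $\widehat\MM$. Together with \eqref{compare}, this shows that
\begin{equation}\label{close}
\MM|\widehat f-\varphi|^2+mB(\widehat f)^2=o_p(1).
\end{equation}

\emph{Step 3: conclusion.} Adding a constant to $f_i(\cdot)$ does not change $B(f)$, so the minimizer satisfies $\widehat\MM\widehat f=0$. Therefore
\[
\widehat\theta+\frac1m\sum_i\widehat f_i(Y_i)-\theta_0=\Bigl\{\frac1m\sum_i\widehat f_i(Y_i)-\MM\widehat f\Bigr\}-\mathcal B(\widehat f,\widehat\psi).
\]
The last term has norm at most $B(\widehat f)\Gamma(\psi_0)=o_p(m^{-1/2})$. The array $\widehat f$ is fixed given the first half and the $W_i$. By \eqref{close} and the conditional Chebyshev inequality, the term in braces equals $m^{-1}\sum_i\varphi(O_i)+o_p(m^{-1/2})$. Likewise, $m^{-1}\sum_i|\widehat f_i(Y_i)-\varphi(O_i)|^2=o_p(1)$, which gives the consistency of $\widehat V$.
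\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $\mathcal R_{n,\psi}$ be the law of $n^{1/2}(U_n-\nu\T\theta)$ under $\psi$. It is continuous in $\psi$ for the bounded Lipschitz metric $d_{\rm BL}$. For each $k$, the relatively closed sets
\[
\mathcal U_{kl}=\{\psi\in\mathcal U:\ d_{\rm BL}(\mathcal R_{n,\psi},\mathcal R_{n',\psi})\le1/k\text{ for all }n,n'\ge l\},\qquad l\ge1,
\]
cover $\mathcal U$. By Baire's theorem, $\bigcap_k\bigcup_l\operatorname{int}\mathcal U_{kl}$ is a dense $G_\delta$ set. Let $\psi_0$ belong to it. The triangle inequality shows that $\mathcal R_{n,\psi_n}\to\mathcal R_{\psi_0}$ whenever $\psi_n\to\psi_0$. For a vector estimator, we apply this argument to the joint law.

Take a smooth direction with $\nu\T v=1$ and score $s$. For each real $h$, apply Lemma~\ref{oscillation} to $h(v,g,a)$, and let $\alpha\to0$ sufficiently slowly with $n$. We obtain mixtures $\mathcal Q_{n,h}$ of sampling distributions over parameters that tend uniformly to $\psi_0$ and have $\nu\T\theta=\nu\T\theta_0+n^{-1/2}h$. They satisfy
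\[
d\mathcal Q_{n,h}/d\PP^n=\exp(h\GG_ns-h^2\|s\|^2/2)+o_p(1).
\]
Under $\mathcal Q_{n,h}$, the law of $n^{1/2}(U_n-\nu\T\theta_0)-h$ tends to $\mathcal R_{\psi_0}$ for every $h$. If $\|s\|=0$, then $\mathcal R_{\psi_0}$ is translation invariant, which is impossible.

We thus have a regular estimator in a locally asymptotically normal family with information $\|s\|^2>0$. By the convolution theorem \citep{Hajek}, $\phi(z)\exp\{z^2/(2\|s\|^2)\}$ is a characteristic function, where $\phi$ is that of $\mathcal R_{\psi_0}$. Since $\phi$ is nonzero near the origin, $\|s\|$ is bounded away from zero over all such directions. Hence $j_\nu>0$. Finally, let $\|s\|^2\to j_\nu$ and apply L\'evy's continuity theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(i)]
Conditions~\ref{c1}--\ref{c4} are immediate.

\emph{Step 1: identifiability.} Let $F_\gamma(y)=E_b\exp(-ye^b)$ and $\Phi_\gamma=F_\gamma^{-1}\circ F_{\gamma_0}$, so that $\Phi_\gamma'(0)=e^{(\gamma_0-\gamma)/2}$. Suppose that $p_\psi=p_0$ and that $\Lambda$ is continuous. Equating $p_{jj}(t,0)$ gives $\Lambda_j=\Phi_\gamma\circ\Lambda_{0j}$. As $t\to0$, $p_{13}(t,0)\sim e^{2\gamma}\int_0^t\Lambda_1\,d\Lambda_2$, and therefore $e^{2\gamma}e^{\gamma_0-\gamma}=e^{2\gamma_0}$. Thus $\gamma=\gamma_0$ and $\Lambda=\Lambda_0$. Equating $p_{jj}(t,1)$ then gives $\psi=\psi_0$.

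\emph{Step 2: the scores at $\psi(\beta)$.} For $b\sim N(0,1)$, put
\[
\cL_j(y)=E\exp(jb-ye^b),\qquad \zeta(y)=\tfrac12\{1-y\cL_2(y)/\cL_1(y)\}.
\]
Gaussian integration by parts shows that $2\zeta(y)$ is the mean of $b$ when its density is tilted by $\exp(b-ye^b)$. So $2\zeta'(y)$ is minus the tilted covariance of $b$ and $e^b$, which is negative. Also $\zeta(0)=1/2$ and $\zeta(\infty)=-\infty$. The heat equation gives $\partial_\gamma F_\gamma(y)=-y\cL_1\zeta$ at $\gamma=1$.

Write $z=e^{\beta x}$ and $h_e=g_e+v_ext+v_\gamma t\zeta(zt)$, and evaluate $\cL_j$ at $zt$. The commutator $G_1G_2-G_2G_1$ has first row $r_1r_2(0,-1,1)$ and is zero otherwise. From this and \eqref{three}, the functions $\dot p=p\,s[v,g,a]$ are
\begin{equation}\label{dots}
\begin{aligned}
\dot p_{jj}&=-z\cL_1h_j\qquad(j=1,2),\\
\dot p_{12}&=z\cL_1h_1-z^2\cL_2\Bigl\{th_2+\int_0^t(h_1-h_2)+a\Bigr\}+v_\gamma(zt)^2\cL_1\zeta'(zt).
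\end{aligned}
\end{equation}
The analytic function $\zeta(e^\beta)+\zeta(e^{-\beta})-2\zeta(1)$ is not identically zero, so it is nonzero for small $\beta\ne0$. By \eqref{dots}, the map
\begin{equation}\label{atom}
(\Lambda_j(1),\beta_j,\gamma)\longmapsto\{p_{jj}(1,x)\}_{x=-1,0,1}
\end{equation}
then has a nonsingular Jacobian at and near $\psi(\beta)$. The derivatives of these probabilities do not involve $a$, and $\Pr(T=1)>0$. Hence $|v|\le C\|s[v,g,a]\|$, which is Condition~\ref{c6}.

\emph{Step 3: semicontinuity.} For a fixed direction, the score norm is continuous in $\psi$, by Lemma~\ref{expansion}(ii) and bounded convergence. So $j_\nu$ is upper semicontinuous. We show that $i_\nu$ is positive and lower semicontinuous at $\psi(\beta)$, including at $\beta=0$.

Let $a=0$ and $\|\dot p\|_0^2=E\sum_y\dot p(y\mid W)^2$. The first line of \eqref{dots} bounds $h_1$ and $h_2$ in $L_2(\mu)$, for each $x$, by $C\|\dot p\|_0$. The second line then bounds $v_\gamma$, and varying $x$ bounds $v_1$, $v_2$ and $g$. Thus
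\[
|v|+\|g\|_{L_2(\mu)}\le C\|\dot p\|_0 .
\]
At a general $\psi$, integration by parts writes $\dot p$ as $c_1(t)\T v+c_2(t)\T g(t)+\int_0^tc_3(t,s)\T g(s)\,ds$, with coefficients that are continuous in $\psi$ for the supremum norm. The inequality therefore persists near $\psi(\beta)$, and $\|\dot p\|_0\le\|s_\psi\|_\psi$. In addition, $|g_j(t)|\le C(|\dot p_{jj}|+t|v|)$ and $\dot p_{jj}^2\le CtE_\psi(s_\psi^2\mid W)$. Hence, uniformly near $\psi(\beta)$,
\begin{equation}\label{coercive}
D(v,g)\le C\|s_\psi[v,g,0]\|_\psi .
\end{equation}
Let $\varphi=\nu\T\varphi_I$ at $\psi(\beta)$, and let $\varphi_\delta=\varphi1\{T\ge\delta\}$. By Lemma~\ref{expansion} and the continuity of the coefficients, as $\psi\to\psi(\beta)$,
\[
|\nu\T v-E_\psi(\varphi_\delta s_\psi[v,g,0])|\le\{C\|\varphi-\varphi_\delta\|+o(1)\}D(v,g).
\]
Apply \eqref{coercive} and the Cauchy--Schwarz inequality, and let $\delta\to0$. This gives $\liminf i_\nu(\psi)\ge\|\varphi\|^{-2}=i_\nu(\psi(\beta))$.

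\emph{Step 4: the bounds differ.} Let $d^*$ be the direction with
\[
v=(0,0,1),\qquad g_1=g_2=-t\zeta(t),\qquad a=t^2\cL_1(t)\zeta'(t)/\cL_2(t).
\]
By \eqref{dots}, at $\psi(\beta)$ it has $\dot p_{jj}=O(|\beta|t)$ and $\dot p_{13}=O(|\beta|t^2)$, so its score is uniformly $O(|\beta|)$. For the parameter $\gamma$, it follows that $j_\nu=O(\beta^2)$, whereas $i_\nu$ is bounded away from zero by Step~3.

For $\beta_2$, put
\[
\iota(\alpha)=\frac23\int\{1+\alpha t\zeta'(t)\}^2\frac{t^2\cL_1(t)^2}{\cL_0(t)\{1-\cL_0(t)\}}\,d\mu(t).
\]
Since $\zeta'<0$, we can fix $\alpha>0$ with $\iota(\alpha)<\iota(0)$. Using only the subjects with $S_0=2$, and $EX=0$, we get $i_\nu(\psi(0))\ge(1-\pi)\iota(0)$. Now add $(\alpha/\beta)d^*$ to the coordinate direction of $\beta_2$. The score stays bounded, and $h_2\to xt\{1+\alpha t\zeta'(t)\}$ as $\beta\to0$. Hence $\limsup_{\beta\to0}j_\nu(\psi(\beta))\le\iota(\alpha)+C\pi$, with $C$ free of $\pi$.

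For small $\pi$ and then small $\beta\ne0$, we therefore have $j_\nu<i_\nu$ at $\psi(\beta)$ for both parameters. Step~3 extends this to a neighborhood, and Theorem~\ref{t3} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(ii)]
Put $\varphi=\nu\T\varphi_I$, $v=I^{-1}\nu$ and $V=\|\varphi\|^2=\nu\T v$. We construct a path through $\check\psi$ along which the likelihood is flatter than efficiency permits.

\emph{Step 1: the correlation of $\varphi$ with the commutator.} By \eqref{dots}, every score has the form
\[
s[v,g,a]=v\T\xi_0+g_1(T)\xi_1+g_2(T)\xi_2+\{a(T)+g_3(T)\}\xi_3,\qquad g_3(t)=\int_0^t(g_1-g_2),
\]
where the $\xi_j$ are functions of $O$ that are analytic in $T\in(0,1)$. By \eqref{coercive}, $\varphi$ has this form with $a=0$ and some $g\in L_2(\mu)$.

Let $\kappa(t)=E(\varphi\xi_31\{T\ge t\})$. For smooth directions, $\langle\varphi,s[0,0,a]\rangle=\int_0^1\kappa a'$. Since $j_\nu<i_\nu$, the function $\kappa$ is not identically zero on $(0,1)$. The orthogonality of $\varphi$ to the ordinary nuisance scores, and the definition of $\kappa$, give for almost every $t\in(0,1)$
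\begin{equation}\label{normal}
E(\varphi\xi_1\mid T=t)=-2\kappa(t),\quad E(\varphi\xi_2\mid T=t)=2\kappa(t),\quad E(\varphi\xi_3\mid T=t)=-2\kappa'(t).
\end{equation}
The conditional Gram matrix of $(\xi_1,\xi_2)$ is nonsingular, because $\xi_1$ is nonzero but vanishes on $\{S_0=2\}$, where $\xi_2$ does not. The first two equations thus express $(g_1,g_2)$ as an affine function of $(g_3,\kappa)$ with analytic coefficients. So $(g_3,\kappa)$ solves a linear differential equation with analytic coefficients. It follows that $\kappa$ is analytic and nonzero almost everywhere on $(0,1)$.

\emph{Step 2: a perturbation between the jumps of $\check\Lambda_1$.} Fill $[1/4,3/4]$, up to a leftover piece, with windows $\mathcal W_k=[t_k,t_k+w)$ of width $w=Ln^{-1/3}$. Put
\[
\epsilon_k=\sup\bigl\{|\check\Lambda_2(t')-\check\Lambda_2(t)-(t'-t)|:\ t,t'\in[t_k,t_k+2w]\bigr\}.
\]
Call $\mathcal W_k$ \emph{good} if $\epsilon_k\le w/20$ and $\check\Lambda_1$ has no jump in its closed middle third. By Lemma~\ref{windows}, for a suitable $L$ and all small $\pi$, the good windows have total length at least $c$. This and the inequalities below hold with probability tending to one.

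Let $q_0$ be a smooth function with values in $[0,1]$, supported on $[0.4,0.6]$ and equal to one on $[0.42,0.58]$. For a constant $\epsilon>0$, define
\[
q(t)=-\epsilon\,\kappa(t_k)\,q_0\bigl[\{\check\Lambda_2(t)-\check\Lambda_2(t_k)\}/w\bigr]\quad\text{on each good }\mathcal W_k,
\]
and $q=0$ elsewhere. On a good window, $q$ is supported in $t_k+w[0.35,0.65]$, so it vanishes at every jump of $\check\Lambda_1$. It equals $-\epsilon\kappa(t_k)$ on $t_k+w[0.47,0.53]$. By Step~1 and \eqref{normal}, $\langle\varphi,q(T)\xi_2\rangle=\int\kappa q\le-c\epsilon$, while $\|q(T)\xi_2\|^2\le C\epsilon^2$. Fix $\epsilon$ small, and approximate $\varphi$ by the score of a fixed smooth direction $(v,g,0)$, with $g$ extended smoothly to $[0,2]$. Then, for some $c_0>0$,
\begin{equation}\label{smaller}
\|s[v,g,0]+q(T)\xi_2\|^2\le V-3c_0 .
\end{equation}

\emph{Step 3: the curvature of the likelihood.} Define $\psi_h$ by
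\[
\theta_h=\check\theta+hv,\qquad \Lambda_{1h}=\check\Lambda_1+h\,g_1\circ\check\Lambda_1,\qquad \Lambda_{2h}=\check\Lambda_2+h\,(g_2\circ\check\Lambda_2+q).
\]
The jumps of $q$ are at most $C/w$ times those of $\check\Lambda_2$. Hence $\psi_h$ is admissible for $|h|\le n^{-1/2}$, and $\ell_n(\psi_h)$ has derivative zero at $h=0$.

Let $t_y=\inf\{t:\check\Lambda_1(t)\ge y\}$. By \eqref{three}, along this path
\[
p_{12}=E_b\int_0^{\check\Lambda_1(t)}r_1\{1+hg_1'(y)\}\exp\bigl[-r_1\{y+hg_1(y)\}-r_2\{\Lambda_{2h}(t)-\Lambda_{2h}(t_y)\}\bigr]dy .
\]
Here $q(t_y)=0$, and $t_y-y\to0$ uniformly by consistency. Let dots denote derivatives in $h$. Uniformly in $O$ and $|h|\le n^{-1/2}$, it follows that
\[
p_{\psi_h}=p_0+o_p(1),\qquad \dot p_{\psi_h}=p_0\{s[v,g,0]+q(T)\xi_2\}+o_p(1).
\]
Moreover, $p_{\psi_h}$, $\dot p_{\psi_h}$ and $\ddot p_{\psi_h}$ are bounded and have total variation $O(1/w)$ in $T$.

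Consider $n^{-1}\partial_h^2\ell_n(\psi_h)=\PP_n\{\ddot p/p-(\dot p/p)^2\}$. On $\{T\ge\delta\}$ the probabilities are bounded below. Integration by parts against the empirical distribution functions then replaces $\PP_n$ by $\PP$ with error $O_p(n^{-1/2}/w)=o_p(1)$. The term $\ddot p/p$ contributes $o_p(1)$, since $\sum_y\ddot p=0$.

On $\{T<\delta\}$ with $\delta$ small, only $\theta$ varies. Each $p_{jk}$ is the integral of a function $E_b(r_1^{k_1}r_2^{k_2}e^{-r_1y_1-r_2y_2})$, with $k_1,k_2\in\{0,1\}$, against a positive measure on $(y_1,y_2)\in[0,2]^2$ that is free of $\theta$. So $\log p$ has bounded second derivatives in $\theta$, and this part contributes $O(\delta)$. Choosing $\delta$ small and using \eqref{smaller}, we conclude that $\psi^*=\psi_{n^{-1/2}}$ satisfies
\begin{equation}\label{flat}
\ell_n(\psi^*)\ge\ell_n(\check\psi)-V/2+c_0,\qquad n^{1/2}\nu\T(\theta^*-\check\theta)=V .
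\end{equation}

\emph{Step 4: tilting the data.} By the local invertibility of \eqref{atom} with $j=2$, there are constants $\alpha_x$ such that
\begin{equation}\label{logit}
\sum_x\alpha_x\{\operatorname{logit}p_{22}(1,x;\psi)-\operatorname{logit}p_{22}(1,x;\psi_0)\}=\nu\T(\theta-\theta_0)+O(d^2),
\end{equation}
where $d$ is the distance of $(\Lambda_2(1),\beta_2,\gamma)$ from its true value.

We couple samples indexed by $r\in[0,1]$. A subject with $(S_0,T,X)=(2,1,x)$ receives $Y=2$ if an independent uniform variable is at most $p_{22}(1,x;\psi_0)+6r\alpha_xn^{-1/2}/(1-\pi)$, and $Y=3$ otherwise. The uniform variables and all other data are common to all $r$. Sample $0$ has law $\PP^n$, and the law of sample $r$ is contiguous to it. All samples have the same examination times, and hence the same admissible parameters.

Let $\ell^r$ be the log-likelihood ratio against $\psi_0$ in sample $r$, let $\check\psi^r$ be the NPMLE, and let $Z^r=n^{1/2}\nu\T(\check\theta^r-\theta_0)$. From sample $r$ to sample $r'$, the count of $Y=2$ in cell $x$ changes by $(r'-r)\alpha_xn^{1/2}+O_p(n^{1/4})$. By \eqref{logit}, whenever $d=O_p(n^{-1/3})$,
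\begin{equation}\label{tilt}
\ell^{r'}(\psi)-\ell^r(\psi)=(r'-r)\,n^{1/2}\nu\T(\theta-\theta_0)+o_p(1).
\end{equation}
This applies to $\psi^*$ and to each $\check\psi^r$, by Lemma~\ref{windows}, \eqref{atom} and contiguity.

For any score, the difference between its values at $Y=2$ and $Y=3$ in cell $x$ is the derivative of $\operatorname{logit}p_{22}(1,x)$. So \eqref{logit} also shows that $n^{-1/2}\sum_i\varphi(O_i)$ increases by $r\nu\T v+o_p(1)$ from sample $0$ to sample $r$. If the assertion of (ii) were false, contiguity would give $Z^r=Z^0+rV+o_p(1)$ for each $r$.

Fix an integer $k$. By \eqref{tilt} and the optimality of $\check\psi^{(j-1)/k}$,
\[
\ell^{j/k}(\check\psi^{j/k})\le\ell^{(j-1)/k}(\check\psi^{(j-1)/k})+Z^{j/k}/k+o_p(1),\qquad j=1,\dots,k .
\]
Summing over $j$ gives
\[
\ell^1(\check\psi^1)\le\ell^0(\check\psi^0)+Z^0+V/2+V/(2k)+o_p(1).
\]
But \eqref{flat} and \eqref{tilt} give
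\[
\ell^1(\check\psi^1)\ge\ell^1(\psi^*)\ge\ell^0(\check\psi^0)+Z^0+V/2+c_0+o_p(1).
\]
These two inequalities are contradictory when $k>V/(2c_0)$.
\end{proof}

\section*{Supplementary Materials: Some Useful Lemmas}

Write $|f|_W=E(|f|^2\mid W)^{1/2}$. For a pair $(v,u)$ with $u$ Lipschitz and $u(0)=0$, define
\[
\omega=|v|+\sup_t\frac{|u(t)|}{\max(t,T_1)^{1/2}},\qquad
\bar\omega=|v|+\sum_{l=1}^N\Bigl\{\bar u(T_l)+\frac1{T_l}\int_0^{T_l}\bar u\Bigr\},
\]
and the signed areas $A[u]_{ef}(t)=\frac12\int_0^t(u_e\,du_f-u_f\,du_e)$. Condition~\ref{c4} bounds $N$, so $\bar\omega\le C\omega\le C\omega_*$.

\begin{lemma}\label{expansion}
Under Conditions~\ref{c1}, \ref{c2} and~\ref{c4}, the following hold uniformly over $\psi,\widetilde\psi\in\Psi$.
\begin{itemize}
\item[(i)] $p_{\widetilde\psi}/p_\psi\le C$, and $E\bar\omega^2\le CD^2$ for every $(v,u)$.
\item[(ii)] $|s_\psi[v,u,a]|_W\le C\{\bar\omega+\sup_t|a(t)|/t\}$ for every direction $(v,u,a)$.
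\item[(iii)] If $(v,u)=\widetilde\psi-\psi$, then
\[
|p_{\widetilde\psi}/p_\psi-1|_W\le C\bar\omega,\qquad
\bigl|p_{\widetilde\psi}/p_\psi-1-s_\psi[v,u,A[u]]\bigr|_W\le C\omega\bar\omega .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ denote any bound of the form $\exp\{C(1+|b|)\}$, and let $d_{jk}$ be the length of a shortest path from $j$ to $k$. Reaching $k$ requires at least $d_{jk}$ jumps, so $P(s,t)^{(j,k)}\le\rho(t-s)^{d_{jk}}$. For $|b|\le1$, following one shortest path gives the lower bound $c(t-s)^{d_{jk}}$. Hence
\begin{equation}\label{order}
c\le p_\psi\Big/\prod_l(T_l-T_{l-1})^{d_{S_{l-1}S_l}}\le C .
\end{equation}
The average $t^{-1}\int_0^t\bar u$ is at most the corresponding average of the decreasing rearrangement of $\bar u$, which decreases in $t$. Since $\mu((0,t])\le t/\eta$, the $\mu$-integral of a nonnegative decreasing function is at most $1/\eta$ times its Lebesgue integral. Hardy's inequality and the lower bound on $\mu$ now give (i).

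Fix an examination interval $(s,t]$ of length $\Delta$. Condition~\ref{c4} gives $t\le C\Delta$, so
\begin{equation}\label{scale}
\sup_{[s,t]}|u|\le C\Delta^{1/2}\omega,\qquad |u(s)|+|u(t)|+\Delta^{-1}\int_s^t|u|\le C\Delta^{1/2}\bar\omega .
\end{equation}
All matrices below vanish at $(j,k)$ unless $k$ is reachable from $j$. On such matrices, the norm $|F|_*=\max_{j,k}|F^{(j,k)}|\Delta^{-d_{jk}/2}$ is submultiplicative up to a constant.

Say that a Lipschitz matrix function $F$ on $[s,t]$ has \emph{size} $\sigma$ if $|F|_*+\Delta|F'|_*\le\rho\sigma$ almost everywhere. Sizes multiply. Transition matrices have size $1$ in either argument, $G_e$ has size $\Delta^{-1/2}$, and $\widetilde G_e-G_e$ has size $|v|\Delta^{-1/2}$. If $F$ has size $\sigma$ and $\phi$ is a Lipschitz scalar function, integration by parts gives
\begin{equation}\label{parts}
\Bigl|\int_s^xF\phi'\Bigr|_*\le\rho\sigma\Bigl\{|\phi(s)|+|\phi(x)|+\Delta^{-1}\int_s^t|\phi|\Bigr\}.
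\end{equation}
Thus $|\dot P(s,t)|_*\le\rho\{\bar\omega+\sup_x|a(x)|/x\}$. By \eqref{order}, a product of entries over the intervals is at most $Cp_\psi^{1/2}$ times the product of the norms $|\cdot|_*$. The number of values of $y$ is bounded, so integrating over $b$ gives (ii).

For (iii), write $\widetilde Q-Q=\sum_eG_eu_e'+\Xi$, where $\Xi=\sum_e(\widetilde G_e-G_e)\widetilde\lambda_e$ satisfies $|\Xi|_*\le\rho|v|\Delta^{-1/2}$. Duhamel's equation \citep[Theorem~II.6.2]{ABGK} states that
\[
R(x):=\widetilde P(s,x)-P(s,x)=\int_s^x\widetilde P(s,y)(\widetilde Q-Q)(y)P(y,x)\,dy .
\]
By \eqref{scale} and \eqref{parts}, $|R(x)|_*\le\rho\omega$ and $|R(t)|_*\le\rho\bar\omega$. Put $F(x)=R(x)-P(s,x)\sum_eG_e(x)u_e(x)$. The terms involving $u'$ cancel in its derivative:
\[
F'=R\widetilde Q+P(s,\cdot)\Bigl\{\Xi-\sum_e(QG_e+G_e')u_e\Bigr\}.
\]
Therefore $F$ has size $\omega$. Now split
\[
R(t)=\int_s^tP(s,x)(\widetilde Q-Q)P(x,t)\,dx+\int_s^tR(x)(\widetilde Q-Q)P(x,t)\,dx .
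\]
We have $\Xi=\sum_eG_ev_e\T X\lambda_e+\sum_e(\widetilde G_e-G_e)u_e'+O(\rho|v|^2\Delta^{-1/2})$. By \eqref{parts}, the first integral therefore equals $\dot P(s,t)$ in the direction $(v,u,0)$, up to $O(\rho|v|\bar\omega)$.

In the second integral, $\Xi$ contributes $O(\rho\omega|v|)$. The terms $FG_fu_f'$ contribute $O(\rho\omega\bar\omega)$, again by \eqref{parts}. What remains is
\[
\sum_{e,f}\int_s^tP(s,x)G_eG_fP(x,t)\,u_eu_f'\,dx .
\]
Write $u_eu_f'=\frac12(u_eu_f)'+A[u]_{ef}'$. The first part contributes $O(\rho\omega\bar\omega)$, by \eqref{parts} with $\phi=u_eu_f$. The second part is antisymmetric in $(e,f)$, and gives exactly the commutator term of $\dot P$ with $a=A[u]$.

Finally, multiply over the intervals. Products with at least two factors $R$ are $O(\rho\bar\omega^2)$, since $\bar\omega$ is bounded on $\Psi$. Expanding the normal density to first order in $\gamma$ adds errors $O(|v|\bar\omega)$ times a function of $b$ with Gaussian tails. Integration over $b$ and \eqref{order} prove (iii).
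\end{proof}

\begin{lemma}\label{stability}
Under Conditions~\ref{c1}--\ref{c5}, $\omega_*\to0$ as $H\to0$ in $\Psi$. Under Conditions~\ref{c1}--\ref{c6}, $D\le CH$ on $\Psi$, and
\[
\langle\varphi_J,p_\psi/p_0-1\rangle=\theta-\theta_0+o(H^{3/2})\qquad\text{uniformly as }H\to0 .
\]
\end{lemma}

\begin{proof}
Duhamel's equation and integration by parts show that the marginal transition matrices over $(0,t]$ under $\psi$ and $\psi_0$ differ by
\[
\sum_eE_b\{P(0,t)G_e(t)\}u_e(t)+O\Bigl(t|v|+\int_0^t|u|\Bigr),
\]
where the coefficients are evaluated at $\psi_0$. Consider the entry $(j,k)$ for $e=(j,k)\in\mathcal D$. The coefficient of $u_e(t)$ is bounded away from zero. Every other term of the sum belongs to a transition out of a strict descendant of $j$. If $S_0=j$ and $t=T_l$, this entry equals $E[(p_\psi/p_0-1)1\{S_l=k\}\mid W]$, whose absolute value is at most $Ct^{1/2}|p_\psi/p_0-1|_W$.

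By Condition~\ref{c3} and backward induction on the acyclic graph, it follows that
\[
\bar u(t)\le r(t)+C|v|+C\int_0^t\bar u
\]
for a function $r$ with $\int r^2d\mu\le CH^2$. Gronwall's inequality and the lower bound on $\mu$ give
\begin{equation}\label{volterra}
D\le C(H+|v|).
\end{equation}
Since $u$ is uniformly Lipschitz and $u(0)=0$, we have $|u|\ge|u(t)|/2$ on an interval of length $c|u(t)|$ ending at $t$. Thus $|u(t)|^3\le CtD^2$. Combining this with $|u(t)|\le Ct$, we obtain
\begin{equation}\label{interpolate}
\omega_*\le CD^{1/2},\qquad \omega\le C\min(D^{1/2},\,D^{2/3}T_1^{-1/2}).
\end{equation}
By compactness of $\Psi$ and Condition~\ref{c5}, $H\to0$ implies $v\to0$. The first assertion follows from \eqref{volterra} and \eqref{interpolate}.

Under Condition~\ref{c6}, Lemma~\ref{expansion} and \eqref{gradient} give
\[
|\langle\varphi_J,p_\psi/p_0-1\rangle-v|\le CE(|\varphi_J|_W\,\omega\bar\omega)\le CD\,\{E(|\varphi_J|_W^2\,\omega^2)\}^{1/2}=o(D^{3/2}),
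\]
where the last step uses \eqref{interpolate} and dominated convergence. In particular, $|v|\le CH+o(D^{3/2})$. By \eqref{volterra}, $D\le CH$ for small $H$. The inequality extends to all of $\Psi$ because $D$ is bounded.
\end{proof}

\begin{lemma}\label{oscillation}
Assume Conditions~\ref{c1}, \ref{c2} and~\ref{c4}. Fix a smooth direction with score $s=s[v,g,a]$, and a sufficiently small $\alpha>0$. For large $n$ there are parameters $\psi_\varepsilon$ satisfying Condition~\ref{c1}, indexed by a vector $\varepsilon$ of independent random signs, with $\theta_\varepsilon=\theta_0+n^{-1/2}v$ and $\sup_t|\lambda_\varepsilon-\lambda_0|\le C(\alpha+n^{-1/2})$, such that:
\begin{itemize}
\item[(i)] the functions $f_\varepsilon=n^{1/2}(p_{\psi_\varepsilon}/p_0-1)$ are bounded in $L_2$ uniformly in $n$ and $\varepsilon$, and $\|E_\varepsilon f_\varepsilon-s\|\to0$;
\item[(ii)] $E_\varepsilon\prod_{i=1}^n(p_{\psi_\varepsilon}/p_0)(O_i)=\exp(\GG_ns-\|s\|^2/2)+o_p(1)$.
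\end{itemize}
\end{lemma}

\begin{proof}
For each pair $e<f$, choose smooth functions $\chi_{ef}$ and $\chi_{ef}^*$ with compact support in $(0,1)$ and $\int\chi_{ef}\,d\chi_{ef}^*=1$. Use disjoint supports for different pairs. Divide $[0,\tau]$ into cells $[t_k,t_k+w)$ with $w=\alpha^{-2}n^{-1/2}$. Retain a complete cell if $a'(t_k)\ne0$ and its $\mu$-measure is at most $w^{1/2}$. The second requirement removes total length $O(w^{1/2})$.

Define $u^k$ on a retained cell as follows. For each pair $e<f$, and with $x=(t-t_k)/w$, add $\alpha w\,a_{ef}'(t_k)\chi_{ef}(x)$ to component $e$ and $\alpha w\,\chi_{ef}^*(x)$ to component $f$. Set
\[
\Lambda_\varepsilon=\Lambda_0+n^{-1/2}g+\sum_k\varepsilon_ku^k .
\]
The bound on $\lambda_\varepsilon-\lambda_0$ is immediate. For either sign, $\varepsilon_ku^k$ contributes the area $\alpha^2w^2a'(t_k)=n^{-1/2}wa'(t_k)$. By integration by parts, the areas involving $g$ are $O(1/n)$, and they are $O(t^2/n)$ near zero, where all $u^k$ vanish. Hence, uniformly in $\varepsilon$,
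\[
\sup_t\bigl|n^{1/2}A[\Lambda_\varepsilon-\Lambda_0](t)-a(t)\bigr|/t\to0,\qquad \omega_*=O(n^{-1/2}).
\]
Lemma~\ref{expansion} now gives $f_\varepsilon=s+\sum_k\varepsilon_ks_k+o(1)$ in $L_2$, uniformly in $\varepsilon$, where $s_k=s[0,n^{1/2}u^k,0]$. It also gives $\max_\varepsilon\|\sum_k\varepsilon_ks_k\|=O(1)$ and $\max_k\|s_k\|^2=O(w^{1/2})$. This proves (i).

For any $f\in L_2$,
\[
E_\varepsilon\Bigl\langle\sum_k\varepsilon_ks_k,f\Bigr\rangle^2=\sum_k\langle s_k,f\rangle^2\le\max_k\|s_k\|\,\max_\varepsilon\Bigl\|\sum_k\varepsilon_ks_k\Bigr\|\,\|f\|^2=o(1)\|f\|^2 .
\]
Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then $\langle f_\varepsilon,f_{\varepsilon'}\rangle$ and $\langle f_\varepsilon,s\rangle$ are bounded and tend to $\|s\|^2$ in probability. The mean squared difference between the left side of (ii) and $\prod_i\{1+n^{-1/2}s(O_i)\}$ is
\[
E\Bigl(1+\frac{\langle f_\varepsilon,f_{\varepsilon'}\rangle}n\Bigr)^n-2E\Bigl(1+\frac{\langle f_\varepsilon,s\rangle}n\Bigr)^n+\Bigl(1+\frac{\|s\|^2}n\Bigr)^n\to0 .
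\]
Expanding the logarithm of that product proves (ii).
\end{proof}

\begin{lemma}\label{windows}
In the model of Section~4, there are positive constants $L$, $\pi_1$ and $c$ such that the following hold for $0<\pi<\pi_1$ and $\psi_0=\psi(\beta)$ with $|\beta|\le1$. The estimator $\check\theta$ is consistent, $\check\Lambda$ is uniformly consistent on $[0,1]$, and the Hellinger distance between $p_{\check\psi}$ and $p_0$ is $O_p(n^{-1/3})$. With probability tending to one, the good windows defined in the proof of Theorem~\ref{t4}(ii) have total length at least $c$.
\end{lemma}

\begin{proof}
Here $c$ and $C$ do not depend on $L\ge1$, $\pi\le1/2$ or $\beta$, and inequalities hold with probability tending to one.

\emph{Step 1: rates.} The largest spacing $\delta_n$ of the examination times is $O_p(n^{-1}\log n)$. Replace $\Lambda_0$ by the step function that agrees with it at these times. At these times, the replacement leaves $p_{11}$ and $p_{22}$ unchanged and moves mass at most $Ct\delta_n$ from $p_{13}\ge ct^2$ to $p_{12}$. Every observed passage from 1 to 3 has $T_i\ge n^{-1/2}$, and the sum of $1/T_i$ over such passages is $O_p(n)$. Thus $\ell_n(\check\psi)\ge\ell_n(\psi_0)-O_p(\log n)$.

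We use Theorem~1 of \citet{WS}, in which $c_1,\dots,c_4$ are absolute constants. Suppose that the Hellinger bracketing entropy $\mathcal H$ of a class satisfies $\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H^{1/2}(x/c_3)\,dx\le c_4n^{1/2}\epsilon^2$. Then, with probability at least $1-4e^{-c_2n\epsilon^2}$, all members at distance at least $\epsilon$ from $p_0$ have log-likelihood ratio below $-c_1n\epsilon^2$.

The functions $p_{11}$, $p_{22}$ and $p_{13}$ are monotone in $t$. So the entropy of the whole class is finite, and $p_{\check\psi}$ is Hellinger consistent. By monotonicity and the atom at $1$, the fitted $p_{jj}$ converge uniformly. Along a subsequence on which $\check\theta\to\theta$, both $\check\Lambda_j$ therefore converge uniformly to $\Phi_\gamma$, and the limiting parameter has likelihood $p_0$. Step~1 of the proof of Theorem~\ref{t4}(i) gives consistency.

We may now assume $\Lambda_j(1)\le2$. For $t<t'$, \eqref{three} and the Cauchy--Schwarz inequality give
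\[
p_{12}(t,x)-p_{12}(t',x)\le C\{\Lambda_2(t')-\Lambda_2(t)\}\,p_{12}(t,x)^{1/2}.
\]
Hence $p_{12}^{1/2}$ has total variation at most $C$, as do the square roots of the other, monotone, probabilities. Thus $\mathcal H(x)\le C/x$ \citep[Theorem~2.7.5]{VW}, and the Hellinger distance is at most $Cn^{-1/3}$.

The subjects with $S_0=2$ and $X=0$ give $\int_0^1\phi^2\le Cn^{-2/3}$ for $\phi=\check\Lambda_2-\Phi_{\check\gamma}$. Also $\Phi_{\check\gamma}'\to1$ uniformly on $[0,1]$. Monotonicity of $\check\Lambda_2$ yields $|\phi(t)|\le2\sigma+(\sigma^{-1}\int_{t-\sigma}^{t+\sigma}\phi^2)^{1/2}$. Take $\sigma=L^{1/3}n^{-1/3}\le w$ and sum over the windows to obtain
\begin{equation}\label{resolve}
\sum_k\epsilon_k\le C\{\sigma/w+(\sigma w)^{-1/2}n^{-1/3}\}+o_p(1)\le CL^{-2/3}.
\end{equation}

\emph{Step 2: windows in which the data oppose a jump.} Put $\delta_{k,\alpha}=1_{[t_k,t_k+\alpha w)}-\alpha1_{\mathcal W_k}$. Let $\mathcal A_k$ be the event that
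\[
\sum_i\delta_{k,\alpha}(T_i)\xi_1(O_i)\ge(n\pi w)^{1/2}\qquad\text{for all }\alpha\in[1/3,2/3].
\]
Given $T\in[1/4,3/4]$, the variable $\xi_1$ is bounded, with mean zero and variance in $[c\pi,C\pi]$. Condition on which window contains each $T_i$. The events $\mathcal A_k$ are then independent, and all window counts are $\{1+o_p(1)\}nw/2$. By the invariance principle, along any sequence of windows the sum divided by $(n\pi w)^{1/2}$ has, as subsequential limits, Brownian bridges in $\alpha$ with scale in $[c,C]$. So each $\mathcal A_k$ has conditional probability at least $c$. The windows on which it occurs have total length at least $c$.

Call such a window \emph{bad} if $\check\Lambda_1$ nevertheless jumps at some point $t_k+\alpha_kw$ with $\alpha_k\in[1/3,2/3]$. Let $m_0$ be the number of bad windows. By \eqref{resolve}, the windows with $\epsilon_k>w/20$ have total length at most $CL^{-2/3}$. It remains to bound $m_0w$.

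\emph{Step 3: few windows are bad.} Let $\delta$ be the sum of $\delta_{k,\alpha_k}$ over the bad windows. Let $\delta^\sharp(t)$ be the value of $\delta$ at the last examination time not exceeding $t$. The function $\delta^\sharp$ jumps down only where $\check\Lambda_1$ jumps up, so $\check\Lambda_1+h\delta^\sharp$ is admissible for small $h>0$. Integration by parts in \eqref{three} gives
\[
p_{13}=E_b\int_{(0,t]}\{1-e^{-r_1\Lambda_1(s-)}\}\,d_s\,e^{-r_2\{\Lambda_2(t)-\Lambda_2(s)\}} .
\]
Let $\chi(t,x)$ be the derivative of this expression in the direction $\delta^\sharp$ at $\check\psi$. The optimality of $\check\psi$ implies
\begin{equation}\label{kkt}
0\ge n\PP_n\{\delta(T)\xi_1\}+n\PP_n\{\delta(T)(\check\xi_1-\xi_1)\}+n\PP_n\{\chi(T,X)\check\xi\},
\end{equation}
where
\begin{align*}
\check\xi_1&=1\{S_0=1\}\,E_b\{r_1e^{-r_1\check\Lambda_1(T)}\}\,(1\{Y=2\}-1\{Y=1\})/p_{\check\psi},\\
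\check\xi&=1\{S_0=1\}\,(1\{Y=3\}-1\{Y=2\})/p_{\check\psi},
\end{align*}
with all quantities evaluated at $\check\psi$. Only $T\ge1/4$ contributes. There $p_{\check\psi}\ge c$, both functions have variation at most $C$ in $T$, and $\check\xi_1\to\xi_1$ uniformly.

The first term in \eqref{kkt} is at least $m_0(n\pi w)^{1/2}$.

For the second term, $\delta$ integrates to zero on each window, and $\PP(\check\xi_1\mid T=t)$ has variation at most $C\pi$. So the term with $\PP$ in place of $\PP_n$ is at most $Cn\pi w$ in absolute value. Let $\Omega_k$ be the largest absolute centered count of subjects, over subintervals of $\mathcal W_k$ and values of $(X,S_0,Y)$. Then $E\Omega_k\le C(nw)^{1/2}$ and $\max_k\Omega_k=O_p(n^{1/2})$. Integration by parts on each window bounds the centered part by $o_p(1)\sum_k\Omega_k+C\max_k\Omega_k=o_p(n^{2/3})$.

For the third term, we can write $\chi=E_b\{r_1r_2\int_{(0,t]}\delta^\sharp(s-)\vartheta(s)\,d\check\Lambda_2(s)\}$, where $\vartheta$ is a product of two monotone functions with values in $[0,1]$. A complete bad window contributes at most $\epsilon_k+\delta_n$ in absolute value to $\int\delta^\sharp(s-)\,d\check\Lambda_2(s)$, and an incomplete one at most $2w+\epsilon_k$. Summation by parts and \eqref{resolve} give $\sup|\chi|\le CL^{-2/3}$.

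The increments of $\chi$ in $t$ are at most $C$ times those of $\check\Lambda_2$, so the centered part of the third term is $O_p(n^{1/2})$. Since $\sum_y\check\xi\,p_{\check\psi}=0$, the Hellinger bound and the Cauchy--Schwarz inequality give
\[
n|\PP(\chi\check\xi)|\le Cn\sup|\chi|\;E\Bigl[1\{S_0=1\}\sum_y|p_{\check\psi}-p_0|\Bigr]\le Cn^{2/3}\pi^{1/2}L^{-2/3}.
\]
Substituting these bounds and $w=Ln^{-1/3}$ into \eqref{kkt}, we find
\[
m_0w\le C(\pi^{1/2}L^{3/2}+L^{-1/6})+o_p(1).
\]
Choose $L$ large and then $\pi_1$ small. The good windows then have total length at least $c$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{ABGK} Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Donoho(1994)]{Donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
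\bibitem[Gomon and Putter(2024)]{GP} Gomon, D. and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.
\bibitem[Gu et al.(2024)]{GZHL} Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2024). Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data. \emph{Biometrika} 111, 971--988. arXiv:2209.07708.
\bibitem[Gu et al.(2025)]{GZL} Gu, Y., Zeng, D. and Lin, D. Y. (2025). Semiparametric regression analysis of interval-censored multi-state data with an absorbing state. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2024.2448858.
\bibitem[H\'ajek(1970)]{Hajek} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.
\bibitem[Hirshberg and Wager(2021)]{HW} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
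\bibitem[Huang(1996)]{Huang} Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\bibitem[Jackson(2011)]{Jackson} Jackson, C. H. (2011). Multi-state models for panel data: the msm package for R. \emph{J. Statist. Softw.} 38(8).
\bibitem[Kalbfleisch and Lawless(1985)]{KL} Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. \emph{J. Amer. Statist. Assoc.} 80, 863--871.
\bibitem[Lyons(1998)]{Lyons} Lyons, T. J. (1998). Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 215--310.
\bibitem[Putter and van Zwet(1996)]{PvZ} Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. \emph{Ann. Statist.} 24, 2297--2318.
\bibitem[Qi et al.(2026)]{QKG} Qi, C., Kang, K. and Gu, Y. (2026). Semiparametric functional multistate modeling of Alzheimer's disease progression with imaging biomarkers. arXiv:2608.06734.
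\bibitem[Ritov and Bickel(1990)]{RB} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem[Schick(1986)]{Schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\bibitem[Sussmann and Liu(1991)]{SL} Sussmann, H. J. and Liu, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{Proc. 30th IEEE Conf. Decision and Control}, 437--442.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wong and Shen(1995)]{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
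\bibitem[Zeng et al.(2016)]{ZML} Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.
\bibitem[Zeng et al.(2017)]{ZGL} Zeng, D., Gao, F. and Lin, D. Y. (2017). Maximum likelihood estimation for semiparametric regression models with multivariate interval-censored data. \emph{Biometrika} 104, 505--525.
\end{thebibliography}

\end{document}
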